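# A Flat-Output Criterion for Robust Finite/Fixed-time Stabilization of Single-Input Linear Systems with Logarithmic State Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite/fixed-time stabilization of controllable linear time-invariant (LTI) systems by static feedback when each given state coordinate passes through a logarithmic quantizer. A stabilizer is called robust if its settling time vanishes with the initial state and it tolerates small matched disturbances proportional to the state. For single-input systems, a robust finite-time stabilizer exists for some quantization density if and only if one of the quantized coordinates is a flat output. In that case, every sufficiently dense quantizer admits a robust global fixed-time stabilizer with any prescribed bound on the settling time. For almost every system with fewer inputs than states, no density admits a robust finite-time stabilizer. For each density and almost every single-input system of order at least two, finite-time and nearly fixed-time stabilization are impossible even without robustness.

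## I. Introduction

A logarithmic quantizer reports a signal with a fixed relative accuracy [1], [2]. For exponential stabilization of an LTI system, it does not matter which coordinates are quantized, because a stabilizing linear feedback tolerates every sufficiently small relative error. Finite/fixed-time controllers [3]–[5] are more demanding, since they act on different coordinates at different scales.

Zhou, Polyakov and Zheng [6] proved that finite/fixed-time stabilization survives a sufficiently dense logarithmic quantization of $\Gamma^{-1}x$, where $\Gamma$ diagonalizes the generator of a dilation. For a single input, these are the coordinates of an integrator chain, up to scaling. Later work introduced a finite spherical quantizer [7], and a homogeneous sector condition with a polar-spherical quantizer [8]. These results are sufficient conditions, and their quantizers are adapted to the plant. In general, the encoder must process the exact state vector before quantizing it, which separate sensors cannot do. This leaves a basic question: *which plants can be stabilized in finite/fixed time when the coordinates that the sensors actually measure are quantized?*

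This paper gives three results for arbitrary static feedback.

1. For single-input plants, robust finite-time stabilization (Definition 1) is possible at some density if and only if one sensor measures a flat output. Robust fixed-time stabilization is then possible at all sufficiently high densities, with no condition on the other sensors.
2. For almost every plant with fewer inputs than states, robust finite-time stabilization is impossible at every density.
3. For each density and almost every single-input plant of order at least two, the impossibility holds without any robustness requirement.

Thus the coordinate change in [6] cannot be dropped, but for a single input only one of its rows is needed. To our knowledge, no necessary condition of this kind was previously known.

The necessity proofs use topological degree, in the tradition of [9], [10]. The construction uses the classical variable-structure law $-M|y|\operatorname{sign}\sigma$ [11] and a state-dependent time scale in the spirit of [4], [5]. It is known that the history of a quantized signal, including its threshold-crossing times, carries additional state information [12], [13]. Here that information is extracted without an observer, a clock or controller memory.

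Section II states the problem and Section III collects preliminary facts. Section IV contains the main results and their proofs. Section V gives examples.

### Notations

$|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. The vectors $e_i$ form the canonical basis, and $B^+$ is the pseudoinverse of $B$. The letters $C,c$ denote positive constants that may change from line to line. For polynomials, $g\mid\pi$ means that $g$ divides $\pi$.

## II. Problem statement

Consider the system
$$\dot x=Ax+B(u+w),\qquad |w(t)|\le D|x(t)|,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\operatorname{rank}B=m<n$, and $(A,B)$ is controllable. The disturbance $w$ is measurable.

Fix $\zeta_0>0$ and a density $\nu\in(0,1)$, and put $\delta=(1-\nu)/(1+\nu)$. The logarithmic quantizer is the odd function with
$$q(\phi)=\nu^i\zeta_0\quad\text{for}\quad \tfrac{\nu^i\zeta_0}{1+\delta}<\phi\le\tfrac{\nu^i\zeta_0}{1-\delta},\qquad i\in\mathbb Z.$$
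It satisfies $|q(\phi)-\phi|\le\delta|\phi|$. Its thresholds, together with $0$, form a closed countable set $\Theta$ with $\nu\Theta=\Theta$. The measurement is
$$\mathfrak q(x)=(q(x_1),\dots,q(x_n))^\top.$$

A *quantized feedback* is any law $u=k(\mathfrak q(x))$ that is locally bounded in $x$. Let $U(x)$ be its Filippov regularization [14]. The map $U$ is upper semicontinuous with compact convex values. Closed-loop solutions are the solutions of (1) with $u(t)\in U(x(t))$. Let $T(x_0)$ be the supremum, over all solutions from $x_0$, of the time after which $x\equiv0$.

**Definition 1.** *A quantized feedback is a robust finite-time stabilizer if, for some $D>0$, the closed loop is globally uniformly Lyapunov stable, $T$ is locally bounded, and $T(x_0)\to0$ as $x_0\to0$. It is a robust fixed-time stabilizer if, in addition, $T$ is bounded.*

This adds two requirements to the definition in [6], namely $T(x_0)\to0$ and $D>0$. Both are natural for the designs there. The first follows from any Lyapunov inequality $\dot V\le-cV^{a}$ with $a<1$. Those designs also already absorb a matched term $K_0(\mathfrak q(x)-x)$ of the size allowed in (1).

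The objective is to determine when such stabilizers exist.

## III. Preliminary

**Definition 2.** *Let $m=1$. The coordinate $x_i$ is flat if it has relative degree $n$, that is, $e_i^\top A^jB=0$ for $j=0,\dots,n-2$.*

This is the linear single-input case of a flat output [15].

Let $E=\{x:Ax\in\operatorname{im}B\}$ be the space of open-loop equilibria. It has dimension $m$, and the input that maintains $e\in E$ is $-B^+Ae$. We use the degree of upper semicontinuous maps with compact convex values [16], which has the usual homotopy and product properties.

**Lemma 1.** *For a robust finite-time stabilizer, the map $\Psi(e)=U(e)+B^+Ae$ has no zero on $E\setminus\{0\}$ and has degree $\pm1$ on every sphere of $E$ centered at $0$. In particular, for $m=1$ and $e\ne0$, the intervals $\Psi(e)$ and $\Psi(-e)$ lie on opposite sides of $0$.*

*Proof.* The inclusion $\dot x\in F(x)=Ax+BU(x)$ is globally uniformly asymptotically stable. By [17], there is a smooth positive definite $V$ with $\langle\nabla V(x),f\rangle<0$ for all $x\neq0$ and $f\in F(x)$. Hence $F$ is linearly homotopic to $-\nabla V$ without zeros outside the origin. A gradient has index one at a minimum that is an isolated critical point [9], so $F$ has index $\pm1$.

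Let $\Pi:\mathbb R^n\to\mathbb R^{n-m}$ have kernel $\operatorname{im}B$. By controllability, $\Pi A$ is onto, and its kernel is $E$. Write $x=x'+e$, with $x'$ in a complement of $E$. Then
$$(\Pi,B^+)F(x)=\big(\Pi Ax',\ U(x)+B^+Ax\big).$$
Replacing $x$ by $tx'+e$ in the second block, for $0\le t\le1$, creates no new zeros. The product formula at $t=0$ gives the claim. ∎

The next lemma describes the dynamics that the controller will imitate. For $d\ge2$ and a scalar function $y(\tau)$, put
$$X=(y,y',\dots,y^{(d-1)}),\qquad z=y^{(d)},\qquad \sigma=\big(\tfrac{\mathrm d}{\mathrm d\tau}+1\big)^{d-1}y.$$
Call $\mathcal R=\{(y,0,\dots,0)\}$ the *rest line*. A locally Lipschitz arc $X$ is *ideal* if
$$z\operatorname{sign}\sigma\le-\tfrac M2|y|\quad\text{a.e. on }\{\sigma\ne0\}.\tag{2}$$

**Lemma 2.** *There are $M,C_0\ge1$ and $\alpha>0$ such that every ideal arc satisfies $|X(\tau)|\le C_0e^{-\alpha\tau}|X(0)|$, and an ideal arc starting on $\mathcal R\setminus\{0\}$ never returns to $\mathcal R$.*

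*Proof.* Put $v_j=(\mathrm d/\mathrm d\tau+1)^jy$, so that $v_{d-1}=\sigma$. Then
$$v_j'=-v_j+v_{j+1}\quad(j<d-1),\qquad |\sigma|'\le C|X|-\tfrac M2|y|\quad\text{on }\{\sigma\ne0\}.\tag{3}$$
Thus $|X(\tau)|\le Ce^{C\tau}|X(0)|$, uniformly in $M$. Choose $T_1$ so that arcs with $\sigma\equiv0$ and $|y^{(j)}(0)|\le1$ for $j\le d-2$ satisfy $|X(T_1)|\le1/4$.

Take ideal arcs $X_M$ on $[0,T_1]$ with $|X_M(0)|=1$ and $M\to\infty$. Along a subsequence, $y_M\to y$ in $C^{d-2}$ and $\sigma_M\to\sigma$ weakly-$*$. By (3), $\int|\sigma_My_M|\le C/M$, so $\sigma y=0$ a.e. The derivatives of $y$ vanish a.e. on $\{y=0\}$, and therefore $\sigma=0$ a.e. The one-sided bound $|\sigma_M|'\le C$ and weak convergence give $\sigma_M(T_1)\to0$. Hence $|X(T_1)|\le|X(0)|/2$ for all ideal arcs once $M$ is large. Iteration gives the exponential estimate.

Now start from $(1,0,\dots,0)$, where all $v_j$ equal $1$. As long as $My/2>C|X|$, the function $\sigma$ is nonnegative and nonincreasing, and initially it decreases strictly. The derivatives $v_j'$ solve the cascade in (3) with zero initial values and input $\sigma'$. So $v_j>0$ and $v_j'<0$ for $j<d-1$ and $\tau>0$. Therefore $y\ge v_1\ge\dots\ge v_{d-1}\ge0$, and $|X|/y$ is bounded independently of $M$. For large $M$ the inequality $My/2>C|X|$ persists, so $y'<0$ for all $\tau>0$. Other rest points follow by scaling. ∎

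We also need a one-sided inequality of Landau–Kolmogorov type.

**Lemma 3.** *There are $c,C>0$, depending only on $d$, with the following property. If $Y\in W^{d,\infty}(0,1)$, $|Y|\le1$, $S\ge0$, and $Y^{(d)}\le c\max_{j<d}|Y^{(j)}|-S$ a.e., then $S\le C$.*

*Proof.* Put $H=\max_{j<d}|Y^{(j)}|$. If $Y^{(d)}\le S_1$ on $[t-a,t+a]\subset[0,1]$, with $S_1\geq0$, then
$$H(t)\le Ca^{-d}(1+S_1a^d).\tag{4}$$
To see this, rescale to $a=1$ and test the nonnegative function $S_1-Y^{(d)}$ against a bump function. This bounds $\int|Y^{(d)}|$ over the middle half by $C(1+S_1)$. The Taylor polynomial of degree $d-1$ at $t$ obeys a bound of the same form there, and so do its coefficients.

Let $H_*=\max_t\min(t,1-t)^dH(t)$. Apply (4) at a maximizer, with $a=\min(t,1-t)/2$ and $S_1=cH_*a^{-d}$. This gives $H_*\le2^dC(1+cH_*)$, so $H_*$ is bounded when $c$ is small. Then $Y^{(d)}\le C-S$ on $[1/4,3/4]$, and another bump test bounds $S$. ∎

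## IV. Stabilization with quantization in given coordinates

### A. Main results

**Theorem 1.** *For $m=1$, the following claims are equivalent.*

1. *For some $\delta\in(0,1)$ there is a robust finite-time stabilizer.*
2. *One of the coordinates $x_1,\dots,x_n$ is flat.*
3. *There is $\delta_0>0$ such that, for all $\delta\le\delta_0$, $D>0$ and $T_{\max}>0$, there is a robust fixed-time stabilizer that tolerates this $D$ and has $T\le T_{\max}$.*

**Theorem 2.** *Let $m<n$. Suppose that all $m\times m$ minors of $B$ are nonzero and that no nonzero vector of $E$ has more than $m$ zero entries. Then there is no robust finite-time stabilizer, for any $\delta$.*

These hypotheses hold for almost every $(A,B)$. The next theorem uses neither of the additional requirements of Definition 1.

**Theorem 3.** *Let $m=1$ and $D=0$. Suppose that all entries $B_i$ are nonzero and that $|B_i/B_j|\notin\nu^{\mathbb Z}$ for $i\ne j$. Then, for every quantized feedback:*

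- *the origin is not finite-time stable, even locally;*
- *no ball is reached by all solutions within a common finite time, so the closed loop is not nearly fixed-time stable.*

In Theorem 1, the implication $3\Rightarrow1$ is immediate. We first prove the negative results and then $2\Rightarrow3$.

### B. Motions that the quantizer does not detect

A *motion* is a smooth solution $(x(\cdot),u(\cdot))$ of $\dot x=Ax+Bu$ on $[0,1]$. Consider a family of motions with $x(0)\ne0$ that is compact in the uniform topology. Call it *held* if, for some $c>0$, each coordinate of each member either is constant in time or starts at distance at least $c$ from $\Theta$.

**Lemma 4.** *Fix a robust finite-time stabilizer and a held family. For all large $j$, every member satisfies $\nu^ju(0)\notin U(\nu^jx(0))$.*

*Proof.* The set $U(x)$ depends only on which point of $\Theta$, or which component of $\mathbb R\setminus\Theta$, contains each $x_i$. By compactness, there is $t_1>0$ such that, for every member, these data are constant on $[0,t_1]$, while $x(t)\neq0$ and $|u(t)-u(0)|\le D|x(t)|$. These properties survive multiplication by $\nu^j$.

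If $\nu^ju(0)\in U(\nu^jx(0))$, then $\nu^jx(t)$ is a closed-loop solution on $[0,t_1]$ with $w=\nu^j(u(t)-u(0))$. Hence $T(\nu^jx(0))\ge t_1$, which is impossible for large $j$. ∎

*Proof of Theorem 1, $1\Rightarrow2$.* By the controller canonical form, motions are parametrized by a scalar function $\varphi$, with $x_i=\pi_i(\mathrm d/\mathrm dt)\varphi$. The polynomials $\pi_1(s),\dots,\pi_n(s)$ form a basis of the polynomials of degree less than $n$, and $x_i$ is flat exactly when $\deg\pi_i=0$. Suppose that no coordinate is flat, and order the coordinates so that
$$1\le\deg\pi_1\le\dots\le\deg\pi_n.$$

Call two motions *linked* if they belong to a connected held family. This relation is transitive. By Lemma 4, for large $j$ the interval $U(\nu^jx(0))-\nu^ju(0)$ has constant sign on such a family. By Lemma 1, the equilibria $\varphi\equiv1$ and $\varphi\equiv-1$ are therefore not linked. We derive a contradiction by linking them.

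For a polynomial $g$, let $V_g=\ker g(\mathrm d/\mathrm dt)$. This space is invariant under time shifts, so the functional $x_i(0)$ vanishes on it if and only if $g\mid\pi_i$. Call a motion *generic* if no $x_i(0)$ lies in $\Theta$. For $\deg g<n$, call a nonzero $\varphi\in V_{sg}$ *$g$-regular* if $x_i(0)\in\Theta$ occurs only when $g\mid\pi_i$.

*Step 1: a $g$-regular motion is linked to generic motions arbitrarily close to it.* If $g\mid\pi_i$, then $x_i$ is constant in time for every motion in $V_{sg}$. So a small closed ball in $V_{sg}$ around a $g$-regular motion is held and consists of $g$-regular motions. For almost every member of this ball, $x_i(0)\in\Theta$ occurs only when $sg\mid\pi_i$. Such a member is generic if $\deg(sg)=n$, and is $sg$-regular otherwise. Repeating this finitely many times proves the claim.

*Step 2: all generic motions are linked.* We show, by downward induction on $j$, that generic motions are linked whenever their first $j-1$ coordinates start in the same components $I_1,\dots,I_{j-1}$ of $\mathbb R\setminus\Theta$. For $j=n+1$, the segment between the two motions is held.

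Assume the claim for $j+1$. For $\vartheta\notin\Theta$, the generic motions with $x_i(0)\in I_i$ for $i<j$ and $x_j(0)=\vartheta$ lie in one linked class, denoted $[\vartheta]$.

Fix any $\vartheta_0\in\mathbb R$. The functionals $x_1(0),\dots,x_j(0)$ are independent on $V_{s\pi_j}$, since their polynomials are independent and have degree less than $\deg(s\pi_j)$. The slice $\{x_j(0)=\vartheta_0\}$ of this space is parallel to $V_{\pi_j}$, so it has dimension $\deg\pi_j\ge1$. On the slice, $x_i(0)$ is nonconstant unless $\pi_j\mid\pi_i$. Hence the slice contains a nonzero, $\pi_j$-regular motion with $x_i(0)\in I_i$ for $i<j$.

On a small ball in $V_{s\pi_j}$ around that motion, $x_j(0)$ takes every value near $\vartheta_0$. By Step 1, $[\vartheta]$ is the same for all $\vartheta\notin\Theta$ near $\vartheta_0$. Since $\mathbb R$ is connected and $\mathbb R\setminus\Theta$ is dense, $[\vartheta]$ is constant. This completes the induction.

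The motions $\varphi\equiv\pm1$ are $1$-regular, so Steps 1 and 2 link them. ∎

*Proof of Theorem 2.* By hypothesis, $E$ projects injectively to every set of $m+1$ coordinates. The same holds for a generic subspace $W\supset E$ of dimension $m+1$. Thus only countably many points of $W$ have more than $m$ coordinates in $\Theta$. Choose a sphere in $W$, centered at $0$, that avoids them. Let $S$ be a closed hemisphere of it with boundary in $E$.

There are a finite partition of unity $\{\psi_a\}$ on $S$ and index sets $J_a$ of size $m$ such that $x_i\notin\Theta$ on $\operatorname{supp}\psi_a$ for all $i\notin J_a$. Let $A_J,B_J$ denote the rows indexed by $J$, and put $F_a=-B_{J_a}^{-1}A_{J_a}$. For $x_0\in S$ define
$$(x(t),u(t))=\sum_a\psi_a(x_0)\big(e^{(A+BF_a)t}x_0,\ F_ae^{(A+BF_a)t}x_0\big).$$

If $i\in J_a$ for every $a$ with $\psi_a(x_0)>0$, then $x_i$ is constant in time. Every other coordinate starts at a uniformly positive distance from $\Theta$. So this family is held. For $x_0\in E$ we also have $u(0)=-B^+Ax_0$.

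By Lemma 4, for large $j$ the map $x_0\mapsto U(\nu^jx_0)-\nu^ju(0)$ extends $\Psi(\nu^jx_0)$ from $\partial S$ to the disc $S$ without zeros. Its degree on $\partial S$ is therefore zero, contrary to Lemma 1. ∎

### C. Impossibility without robustness

*Proof of Theorem 3.* Normalize $\|B\|=1$ and write $x=vB+p$ with $p\perp B$. Then
$$\|\dot p\|\le C\|x\|,\qquad|\dot v-u|\le C\|x\|.$$

The line $\mathbb RB$ meets the hyperplanes $x_i=\vartheta$, $\vartheta\in\Theta\setminus\{0\}$, one at a time, in a pattern invariant under multiplication by $\nu$. For small $\epsilon$, these hyperplanes are therefore disjoint inside the double cone $\|p\|<2\epsilon|v|$. They cut it into *slabs*, on each of which $u$ is constant. Each slab contains a *core* $a\le|v|\le(1+c)a$, with $c$ fixed. Every range $\nu^2V\le|v|\le V$ contains a core.

Let $\mathcal C=\{x\ne0:\|p\|\le\epsilon|v|\}$. Call a slab *fast* if $u\operatorname{sign}v\le-\Lambda|v|$ throughout it. For a large fixed $\Lambda$ there is $t_0>0$ such that:

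- **(a)** Crossing the core of a slab that is not fast, toward the origin, takes time at least $t_0$.
- **(b)** Near a point of $\mathcal C$ whose adjacent slabs are fast, $|v|$ strictly decreases and $\|p\|-\epsilon|v|$ strictly increases. In particular, a solution cannot enter $\mathcal C$ there.

An *excursion* is a maximal time interval spent in $\mathcal C$. Call it *deep* if $\|p\|\le\epsilon\nu^2|v|/2$ at some time in it. Outside deep excursions we have $\|x\|\le C\|p\|$, which gives:

- **(c)** On an interval of length $t$ free of deep excursions, $\|x\|$ changes by a factor of at most $Ce^{Ct}$.

Consider a deep excursion of length $t$ with both ends on $\|p\|=\epsilon|v|\neq0$, and let $V$ be the maximum of $|v|$ on it. The vector $p$ changes by at most $CVt$. If $t$ is small, then $|v|\le\nu^2V$ at both ends, so some core is crossed in both directions. Its slab is not fast, and (a) applies. Hence:

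- **(d)** Such excursions have a uniform positive minimal duration.

Suppose that the origin is locally finite-time stable. Call a half of $\mathcal C$ *terminal* if all its sufficiently small slabs are fast. Choose a ball around $0$ in which the terminal halves meet only fast slabs. By stability, there is a solution that starts outside $\mathcal C\cup\{0\}$, stays in this ball and reaches $0$.

By (c) and (d), it arrives through a last deep excursion. That excursion crosses all small cores of one half in finite time, so this half is terminal by (a). By (b), the solution could not have entered it, a contradiction.

Finally, suppose that all solutions reach a fixed ball within a common time. Take solutions that start outside $\mathcal C$ with $\|x_0\|\to\infty$, stopped at that ball. By (d), they have boundedly many deep excursions. Pass to a subsequence on which this number is constant and the maximum of $\|x\|$ on each excursion either stays bounded or tends to infinity.

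By (c), one of these maxima tends to infinity, and the last excursion with this property ends in a bounded set. We may assume that it always lies in the same half of $\mathcal C$. By (a), all sufficiently large slabs of that half are fast. By (b), the excursion can then neither start at a large $|v|$ nor rise to one, a contradiction. ∎

### D. Feedback design with one flat coordinate

Let $m=1$ and let one coordinate be flat. Put $d=n-1$. There are linear coordinates $\chi=Sx$, with $\chi_1$ proportional to the flat coordinate, in which
$$\dot\chi_j=\chi_{j+1}\quad(j\le d),\qquad|\dot\chi_n-u|\le C(1+D)|\chi|.$$
The estimate $\hat\chi=S\mathfrak q(x)$ satisfies
$$|\hat\chi_1-\chi_1|\le\delta|\chi_1|,\qquad|\hat\chi-\chi|\le C\delta|\chi|.\tag{5}$$

**Time scale.** Let $L(\rho)=L_0\max\{\rho^\mu,\rho^{-\mu}\}$, with $L_0\geq1$ and $0<\mu<1/(2n)$. For a vector $\chi$ and a number $L$, define
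$$y=\chi_1,\quad z=\frac{\chi_n}{L^d},\quad\lambda=\frac{\sqrt L\,|\chi_1|}{L^d},\quad\ell=\max\Big\{\lambda,\frac{|\chi_2|}{L^d},\dots,\frac{|\chi_d|}{L^d}\Big\}.\tag{6}$$

Set $u=0$ if $\hat\chi=0$. Otherwise, let $\hat\rho$ be the least $\rho$ with $|\hat\chi_1|\le\rho$ and $|\hat\chi|\le\rho L(\rho)^d$. Evaluate (6) at $\hat\chi$ and $\hat L=L(\hat\rho)$, and set
$$u=\hat L^nf(\hat y,\hat z,\hat\lambda,\hat\ell).\tag{7}$$

**The function $f$.** For $n=2$ take $f=-y-2z$. Let $n\ge3$. Put $f=-Kz$ for $y=0$, and let $f$ be odd in $(y,z)$. It remains to define $f$ for $y>0$.

Let $\theta=\ln y$, and divide the $\theta$-axis into *blocks* $[jP,(j+1)P)$, where $1/P\in\mathbb N$. In block $j$ put $\bar y=e^{jP}$ and $r=z/(M\bar y)$, with $M$ from Lemma 2. Divide each block into nine equal *zones*, in the order

> reset, compute, gate, check, hold, check, gate, compute, reset.

Write $\operatorname{Rel}(z^\circ)=-K(y+|z|)\operatorname{sign}(z-z^\circ)$ and $\zeta=\operatorname{artanh}(r+2)$. Define
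$$f=\begin{cases}
M\bar y\,\big(1-(r+2)^2\big)\big(a_1(\theta)\zeta+a_0(\theta)\big)&\text{in a compute zone, if }|r+2|<1,\\
\operatorname{Rel}(3\ell-4\lambda)&\text{in a gate zone, if }r>-3/2,\\
-\kappa\ell&\text{in a check zone, if }|z|<5\ell,\\
\operatorname{Rel}(50M\bar y)&\text{in a hold zone, if }z>\ell,\\
\operatorname{Rel}(-2M\bar y)&\text{otherwise (the default branch).}
\end{cases}\tag{8}$$
The bounded, piecewise continuous, $P$-periodic functions $a_0,a_1$ are chosen in Lemma 5. Since $|u|\le C\hat\rho L(\hat\rho)^n$, the feedback is locally bounded.

The idea is that $y$ steps through a program and $z$ serves as its register. In a compute zone, $z$ accumulates crossing times and thereby evaluates $\sigma$. The following zones turn the result into the sign required by (2). The check zones reject slow passages, and the term $-4\lambda$ removes unwanted equilibria.

**Parameters.** With the constants of Lemma 2, fix
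$$\bar X=3C_0^2,\qquad\bar z=60M\bar X,\qquad\gamma=\tfrac1{1000M},\qquad\beta=\tfrac{2^{-d}}{100}.$$
The other parameters are chosen in the following order, each depending on the previous ones:

1. a small $\varepsilon>0$;
2. a small $P$, which determines $\kappa=90\varepsilon/P$ and $a_0,a_1$;
3. a large $K$;
4. a small upper bound on $\eta=\max\{\delta,\mu,(1+D)/L_0\}$.

Lemmas 5–7 concern $n\geq3$ and are understood with this order of choices. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly over solutions and scales.

### E. Fixed-time stability of the closed loop

Fix $\rho\in e^{\mathbb Z}$ and put $L=L(\rho)$. Normalize a solution by
$$\xi_j(\tau)=\rho^{-1}L^{1-j}\chi_j(t_0+\tau/L).$$
From now on, $y,z,\lambda,\ell$ denote (6) evaluated at $\chi/\rho$ and $L$, and the hatted quantities are also divided by $\rho$. This is consistent because $f$ commutes with multiplication by $e$. Then $\xi=(X,z)$ as in Section III, and
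$$\lambda=L^{1/2-d}|y|,\qquad\ell=\max\Big\{\lambda,\max_{1\le j<d}L^{j-d}|y^{(j)}|\Big\}.$$

Suppose that $\xi$ is bounded and $\max\{|y|,|z|\}\ge\varepsilon/2$. Then $\hat\rho/\rho$ lies in a fixed compact subset of $(0,\infty)$, so $\hat L/L=1+o(1)$. By (5),
$$\begin{gathered}z'=(1+o(1))f(\hat y,\hat z,\hat\lambda,\hat\ell)+o(\ell+|z|),\\ |\hat y-y|\le\delta|y|,\qquad\hat\lambda=(1+o(1))\lambda,\qquad|\hat z-z|+|\hat\ell-\ell|=o(\ell+|z|).\end{gathered}\tag{9}$$
For $n\ge3$, the definitions also give
$$\ell\le|X|/L,\qquad|\ell'|+|\lambda'|\le2L^{-1/2}(\ell+|z|).\tag{10}$$
The bounds on $z'$ below hold for all nearby control values, so they also hold for Filippov solutions.

Let $n\ge3$. By (8) and (9),
$$|z|\ge\max\{55M|y|,1/5\}\quad\Longrightarrow\quad|z|'\le-K|z|/2.\tag{11}$$
Hence the bound $|z|\le\bar z$ persists while $|X|\le\bar X$. A solution satisfying both bounds is called *admissible*. By symmetry, we state the local arguments for $y>0$. Put $h=z/\ell$.

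**Lemma 5.** *The functions $a_0,a_1$ can be chosen with the following property. Let a solution be admissible on $[\tau_0-\varepsilon,\tau_0+\varepsilon]$, with $y\ge\varepsilon$ and $|\theta'|\ge\varepsilon$ at $\tau_0$. Then $\tau_0$ belongs to a monotone passage through a block that lasts at most $\varepsilon$. Moreover:*

- **(a)** *if $\sigma/y\ge\varepsilon$ at $\tau_0$, then $r\le-0.9$ throughout the passage;*
- **(b)** *if $\sigma/y\le-\varepsilon$ and $|\theta'|\ge11\varepsilon$ at $\tau_0$, then the time average of $r$ over the passage is at least $1$.*

*Proof.* While $y\ge\varepsilon/2$, both $\theta'$ and $\theta''$ are bounded in terms of $\varepsilon$. For small $P$, the speed is therefore constant within one percent on this block and the preceding one, and the duration bound follows.

The time spent in a zone has a lower bound independent of $K$. For large $K$, an active relay reaches its target in an arbitrarily small fraction of this time. In particular, $r$ is close to $-2$ on entering the block, and $r=-2+o(1)$ at the end of the first reset zone.

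Suppose that $\theta$ increases. The opposite direction is treated in the same way, using $-\theta$ and the other compute zone. Put
$$p(\theta)=\frac{\mathrm d\tau}{\mathrm d\theta},\qquad J=\Big(p,\frac{\mathrm dp}{\mathrm d\theta},\dots,\frac{\mathrm d^{d-2}p}{\mathrm d\theta^{d-2}}\Big).$$
By the formulas for derivatives of an inverse function, $J$ and $X/y$ determine each other smoothly. The vector $J$ ranges over a compact set with $p>0$ and is Lipschitz in $\theta$. Both the set and the Lipschitz constant depend only on $\varepsilon$. By the Stone–Weierstrass theorem, there are $c_i\in\mathbb R$ and $\omega_i\in\mathbb R^{d-1}$, $i=1,\dots,N$, such that on this set
$$\Big|\,p\sum_ic_ie^{\omega_i\cdot J}+\frac{\sigma}{\varepsilon y}\Big|\le\frac1{10}.\tag{12}$$

Split the first compute zone into $3N$ pieces of length $\Delta=P/(27N)$. Choose polynomials $g_i$ such that
$$\int_0^\Delta g_iQ=\omega_i\cdot\big(Q(0),\dots,Q^{(d-2)}(0)\big)$$
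for all polynomials $Q$ of degree at most $d-2$. By scaling, they can be chosen with $\int_0^\Delta|g_i|=O(\Delta^{2-d})$. The Taylor remainder of $p$ is $O(\Delta^{d-1})$. Hence, with $g_i$ translated to any piece, $\int g_ip=\omega_i\cdot J+O(\Delta)$, where $J$ is evaluated at $\tau_0$.

On the $i$th triple of pieces, take successively
$$(a_1,a_0)=(-g_i,0),\quad(0,c_i/\Delta),\quad(g_i,0).$$
Without the errors in (9), we have $\mathrm d\zeta/\mathrm d\theta=(a_1\zeta+a_0)p$. The triple then acts by
$$\zeta\mapsto(1+O(\Delta))\zeta+c_ip\,e^{\omega_i\cdot J}+O(\Delta).$$
For fixed $P$, the solution starting at $\zeta=0$ keeps $r$ in a compact subset of $(-3,-1)$. Since $\theta'$ is bounded below and the coefficients are piecewise continuous, Gronwall's inequality shows that the errors in (9) change the result by $o(1)$. By (12), on entering the gate,
$$\big|\zeta+\sigma(\tau_0)/(\varepsilon y(\tau_0))\big|\le1/4.$$
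The gate threshold $r=-3/2$ corresponds to $\zeta=\operatorname{artanh}(1/2)<0.55$.

In case (a), $\zeta\le-3/4$. The default branch acts in the gate, check and hold zones. In the compute and reset zones it prevents $r$ from exceeding $-0.9$.

In case (b), $\zeta\ge3/4$, so the gate drives $z$ to $3\ell-4\lambda$. Here $\lambda/\ell\le L^{-1/2}|y/y'|=o(1)$, and hence $h=3+o(1)$. The check zone takes time at most $P/(90\varepsilon)=1/\kappa$. By (9) and (10), $h'=-\kappa+o(1)$ there.

Thus $h\ge2-o(1)$ on entering the hold zone, and $r=50+o(1)$ for at least nine tenths of the time spent in that zone. The default branch ensures $r\ge-3.1$ throughout the block. The nine zones take nearly equal times, so the average of $r$ exceeds $1$. ∎

**Lemma 6.** *Consider admissible solutions for a sequence of designs with $\varepsilon\to0$. If their arcs $X$ converge locally uniformly, then the limit is ideal on every interval on which it avoids $\mathcal R$.*

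*Proof.* Near a time at which the limit has $yy'\sigma\ne0$, the approximating solutions consist of passages as in Lemma 5, with durations tending to zero. Summing the increments of $y^{(d-1)}$ over these passages gives (2) in the limit. At almost every time with $y=0$ or $y'=0$, all higher derivatives vanish, so $X\in\mathcal R$. On the intervals in question these times form a null set. ∎

Near rest, $y$ moves too slowly to run the program. The next lemma shows that solutions leave this region in normalized time $o(L)$. Let
$$\mathcal N=\{X:|y^{(j)}|\le\beta|y|,\ 1\le j<d\}.$$
On $\mathcal N\setminus\{0\}$ we have $|X|=|y|$ and $\sigma/y\ge1/2$.

**Lemma 7.** *Suppose that an admissible solution stays in $\mathcal N\cap\{y\ge\gamma\}$ on an interval $I$. Then $|I|\le4L^{1-1/(4d)}$, and the oscillation of $\theta$ on $I$ is at most $1/2$.*

*Proof.* Discard a piece of length $\varepsilon$ at each end of $I$. Enlarge the gate and hold zones to closed intervals by adding $2\delta$ on each side. Their branches in (8) can then act only when the true $\theta$ lies in them.

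Suppose that $h\ge-1$, that the hold branch does not act, and that either the gate branch does not act or $z\ge3.1\ell-4\lambda$. Then (8)–(10) give
$$h'\le-0.9\kappa\quad\text{if }h\le6,\qquad(z-6\ell)'\le-K\gamma/2\quad\text{if }h\ge6.\tag{13}$$
For large $K$, the descent to $h=6$ takes time at most $1/\kappa$. The hold branch does not act when $h\le0.9$. So, outside the gates, $h$ strictly decreases whenever $0\le h\le0.9$.

*Step 1: a splitting of $I$.* Call a time *armed* if $\theta$ is in a hold zone and $h\ge1/2$. We claim that no armed time in $I$ is preceded, within $I$, by a visit to a gate.

Otherwise, after the last such visit, $\theta$ crosses a check zone. If $|\theta'|\ge\varepsilon$ at some time of this crossing, then Lemma 5(a) gives $h<0$ at its end. If not, the crossing lasts at least $(P/9-4\delta)/\varepsilon\ge9/\kappa$, and (13) gives $h\le0$ at its end. In both cases $h$ cannot return to $1/2$ without another visit to a gate. This proves the claim.

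Between the first and last armed times, $\theta$ therefore stays in one block and $h\ge1/2$. Hence
$$z\ge\lambda/2.\tag{14}$$

At most two intervals remain, and the hold branch does not act on them. By (10) and (13), the quantity $h+4\lambda/\ell-3.5$ decreases at rate at least $0.8\kappa$ while it is nonnegative and $h\le6$. After a transient of length at most $10/\kappa\le\varepsilon$, which we discard, we get
$$z\le3.5\ell-4\lambda\le3.5\max_{1\le j<d}L^{j-d}|y^{(j)}|-\lambda/2.\tag{15}$$

*Step 2: duration.* Suppose that (14) or (15) holds on an interval $[\tau_1,\tau_1+t_*]$ with $t_*=L^{1-1/(4d)}$. For the appropriate sign, the function $Y(t)=\pm y(\tau_1+t_*t)/\bar X$ satisfies
$$Y^{(d)}\le3.5L^{-1/(4d)}\max_{j<d}|Y^{(j)}|-\frac{\gamma}{2\bar X}L^{1/4}.$$
This contradicts Lemma 3 for large $L$. Including the discarded pieces, $|I|\le3t_*+4\varepsilon\le4t_*$.

*Step 3: oscillation.* On an interval where (15) holds, $\int\max\{z,0\}\le3.5\bar Xt_*/L=o(1)$. Suppose that $\theta$ has oscillation exactly $1/5$ on a subinterval, and let $y_*\ge\gamma$ be the minimum of $y$ there.

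On this subinterval, $\theta$ crosses reset zones of total length at least $1/25$, at speed at most $\beta$. During at least half of each crossing, $z\le-My_*$. So $y^{(d-1)}$ decreases by at least $My_*/(50\beta)-o(1)$. This contradicts $|y^{(d-1)}|\le2\beta y_*$.

The total oscillation is therefore at most $2/5+P+4\varepsilon\beta\le1/2$. ∎

**Lemma 8.** *Let $n\ge2$ and $c_*=1/(8d)$. There are a design $f$ and constants $\eta_0,C_1>0$ with the following property. If $\eta\le\eta_0$, then every normalized solution with $|\xi(0)|\le1$ reaches $|\xi|\le1/5$ within time $L^{1-c_*}$, and satisfies $|\xi|\le C_1$ until then.*

*Proof.* For $n=2$, equation (9) is an arbitrarily small perturbation of $y''=-y-2y'$ on bounded subsets of $\{|\xi|\geq1/5\}$, and the claim follows.

Let $n\ge3$. It suffices to reach $|X|\le\gamma$ within time $L^{1-c_*}/2$, and before $|X|$ reaches $\bar X$. Indeed, $|X|\le2\gamma$ then holds for a further time $\gamma/\bar z$. For large $K$, (11) brings $|z|$ down to $1/5$ during that time.

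Suppose that this fails for every design. Then there are designs with $\varepsilon\to0$ and $L\to\infty$, and solutions $X_j$, such that $|X_j|>\gamma$ on $[0,t_j]$. Here $t_j$ is the smaller of $L^{1-c_*}/2$ and the first time at which $|X_j|=\bar X$. These arcs are uniformly Lipschitz, so a subsequence converges locally uniformly.

By Lemmas 2 and 6, the limit is bounded by $C_0e^{-\alpha\tau}$ until it meets $\mathcal R$. Under this bound it can neither reach $\bar X$ nor stay above $\gamma$ forever. So it meets $\mathcal R$ at a finite time $\tau_1$, with $\gamma\le|y|\le C_0$.

Let $b_j$ be the first time after $\tau_1$ at which $X_j\in\partial\mathcal N$. By Lemma 7 this time exists, and
$$b_j\le\tau_1+4L^{1-2c_*},\qquad|X_j|\le2C_0\quad\text{on }[\tau_1,b_j].$$
In particular, $L^{1-c_*}/2-b_j\to\infty$.

Take a subsequential limit $X^*$ of the arcs $X_j(b_j+\cdot)$, and follow it backward from time $0$ within $\mathcal N$. While it avoids $\mathcal R$ it is ideal, so its bounded component $y^{(d-1)}$ is monotone with speed at least $M\gamma/2$. If $b_j-\tau_1\to\infty$, it therefore meets $\mathcal R$ at a finite negative time. If $b_j-\tau_1$ stays bounded, the same follows from the choice of $\tau_1$.

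Let $-a$ be the last negative time at which $X^*\in\mathcal R$. By Lemmas 2 and 6, from then on $X^*$ is ideal and never returns to $\mathcal R$. Hence
$$|X^*(\tau)|\le2C_0^2e^{-\alpha(\tau+a)}.$$
Again it can neither reach $\bar X$ nor stay above $\gamma$ forever. This contradicts the choice of $X_j$. ∎

*Proof of Theorem 1, $2\Rightarrow3$.* Fix the design of Lemma 8, with $\eta_0<1/(2n)$. Put $\delta_0=\mu=\eta_0$ and take $L_0\ge(1+D)/\eta_0$. The boxes
$$\mathcal B_i=\{\chi:|\chi_j|\le e^iL(e^i)^{j-1},\ j=1,\dots,n\},\qquad i\in\mathbb Z,$$
are nested, exhaust $\mathbb R^n$ and shrink to $0$. Since $e^{1+d\mu}<5$, we have $\frac15\mathcal B_i\subset\mathcal B_{i-1}$.

By Lemma 8, a solution in $\mathcal B_i$ reaches $\mathcal B_{i-1}$ within original time $L(e^i)^{-c_*}$, without leaving $C_1\mathcal B_i$. It therefore reaches $0$ inside $C_1\mathcal B_i$ within time
$$L_0^{-c_*}\sum_{j\le i}e^{-c_*\mu|j|}.\tag{16}$$
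The same confinement, applied to arbitrarily small boxes, prevents it from leaving $0$. It also gives global uniform Lyapunov stability.

The bound (16) tends to zero as $i\to-\infty$ and never exceeds $L_0^{-c_*}\coth(c_*\mu/2)$. Increasing $L_0$ makes it smaller than $T_{\max}$ and does not change $\delta_0$. ∎

**Remark 1.** *The construction proves existence. The threshold $\delta_0$ comes from a compactness argument, and no claim is made that it or the gains have practical size.*

## V. Examples

**A slightly misaligned sensor.** Consider $\ddot\varphi=u$ with measured coordinates
$$x_1=\varphi+a\dot\varphi,\qquad x_2=\dot\varphi,$$
so that $B=(a,1)^\top$. For every $a$, exponential stabilization is possible with a dense quantizer. For $a=0$, fixed-time stabilization is possible [6].

For every $a\ne0$, however small, Theorem 1 excludes a robust finite-time stabilizer at every density. If also $|a|\notin\nu^{\mathbb Z}$, Theorem 3 excludes finite-time and nearly fixed-time stabilization by any quantized feedback.

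**One flat sensor is enough.** Consider $\varphi^{(n)}=u$, $n\ge3$, with measured coordinates
$$\varphi,\qquad\varphi^{(n-1)},\qquad\varphi^{(n-1)}+\varphi^{(j)}\quad(1\le j\le n-2).$$
All sensors except the first have relative degree one. Near the origin, under a dilation of negative degree, the intermediate derivatives are small compared with the quantization error of $\varphi^{(n-1)}$. Theorem 1 nevertheless gives global fixed-time stabilization at every sufficiently high density.

## VI. Conclusion

For single-input LTI systems with componentwise logarithmic quantization, robust finite-time stabilization by static feedback is possible at some density exactly when one quantized coordinate is flat. The same condition gives robust fixed-time stabilization at all sufficiently high densities. For generic plants with fewer inputs than states, no density is sufficient for robust finite-time stabilization. For generic single-input plants, the obstruction persists without robustness. An exact criterion for several inputs and explicit estimates of the required density remain open.
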